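# Entropic Flow Transport without Virtual Flows: Logarithmic Iteration Bounds for One Source or One Sink

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Optimal Flow Transport solves transport on a graph by matrix iterations, without precomputing shortest paths. We ask how many iterations are then spent on finding those paths. Existing bounds are polynomial in $1/\epsilon$, where $\epsilon$ is the regularization coefficient. We show that the answer depends on the virtual flow that each node sends to itself. With a fixed positive virtual flow, the OFT-Sinkhorn algorithm needs $\Omega(\epsilon^{-1/2})$ iterations on every uncapacitated instance with positive lengths, and its symmetric half-step form needs $\Omega(1/\epsilon)$. Without virtual flow, the half-step form is exponentially faster when there is one source or one sink. At fixed $\epsilon$, it reaches the entropic optimum to accuracy $\delta$ in $O(L^2\log\frac{R}{\epsilon\delta})$ iterations, plus a term independent of $\epsilon$ and $\delta$. Here $R$ bounds the distances and $L$ is a hop parameter. The bound holds for all $\epsilon,\delta$ on acyclic graphs, and on other graphs when $\epsilon$ is small and $\delta$ is above an exponentially small floor. Its dependence $L^2\log\frac1{\epsilon\delta}$ is sharp. For arbitrary supplies and a small fixed tolerance, this iteration takes either $O(\log(1/\epsilon))$ or $\Theta(1/\epsilon)$ steps, and we give the exact criterion. Two sources and two sinks suffice for the slow case.

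## 1 Introduction

Optimal Transport (OT) on a graph is usually solved in two stages: compute the shortest paths between sources and sinks, then run the Sinkhorn algorithm on the resulting costs. Shi et al. (2025) merge these stages. Their Optimal Flow Transport (OFT) imposes flow balance at each node, and their OFT-Sinkhorn algorithm solves the entropic problem by matrix-vector products. To handle nodes that carry almost no flow, they let every node send a *virtual flow* $d>0$ to itself.

The work of the first stage must now be done by the iteration. This raises our question: **how long does the iteration take to find the shortest paths, and what does the virtual flow do to this time?**

One would expect order $1/\epsilon$. The potentials have to travel a distance of order one, and after its first steps the Sinkhorn algorithm moves them by only $O(\epsilon)$ at a time (Wang, 2026). Flows behave differently. An empty node can have exponentially small inflow and outflow whose ratio is exponentially large, so balancing it moves its potential by order one. The nearly empty nodes thus carry out a fast shortest-path computation. A virtual flow hides their imbalance and stops this computation.

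We make this precise for a half-step iteration FS($d$) built from the updates of Shi et al. At $d=0$ it is the flow-Sinkhorn algorithm of Peyré (2026). Throughout, lengths are positive and there are no capacities. Our contributions are:

- **Shortest paths in logarithmic time.** For arbitrary supplies and small $\epsilon$, FS(0) joins every source to some sink, and every sink to some source, by a nearly tight path in $O(L^2\log(R/\epsilon))$ steps (Theorem 1). With one source or one sink this gives the transport cost to additive error $\zeta$ in $O(mL^2\log(2R/\zeta))$ operations on $m$ arcs. The previous bound for this algorithm, which covers all supplies on undirected graphs, scales as $\zeta^{-4}$.
- **Global convergence for one source or one sink.** The flows converge in $O(L^2\log\frac R{\epsilon\delta})$ steps plus a term independent of $\epsilon,\delta$, with no annealing (Theorem 2). On graphs with cycles this requires small $\epsilon$ and $\delta\ge e^{-\Omega(R/(L\epsilon))}$.
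- **A dichotomy.** At a small fixed tolerance, FS(0) takes $O(\log(1/\epsilon))$ or $\Theta(1/\epsilon)$ steps on each instance (Theorem 3).
- **The cost of virtual flow.** Any fixed $d>0$ forces a power of $1/\epsilon$ on every instance, both for FS($d$) and for the published algorithm (Theorem 4).

## 2 Related Works and Background

**Entropic Optimal Transport.** Hilbert-metric rates for the Sinkhorn algorithm (Franklin & Lorenz, 1989) deteriorate exponentially in $1/\epsilon$. Wang (2026) identifies its limiting dynamics on the time scale $1/\epsilon$ and shows that this scale is sharp. Chen et al. (2022) obtain logarithmic dependence by changing $\epsilon$ during the run. We keep $\epsilon$ fixed.

**Optimal Transport on the Graph.** Balancing one node at a time is a classical relaxation method for convex flows (Bertsekas et al., 1987). Shi et al. (2025) state a Hilbert-metric rate for OFT-Sinkhorn, which we do not use. The closest result is due to Peyré (2026). He derives flow-Sinkhorn from Bregman projections and bounds its cost for additive error $\zeta$ by $\tilde O(m\,\mathrm{diam}^3/\zeta^4)$ on undirected graphs. With zero supplies, node balancing is Osborne's algorithm. The bound of Cai et al. (2025) for it is linear in the logarithm of the condition number, which here is of order $1/\epsilon$.

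**Tug-of-War.** As $\epsilon\to0$, balancing a transshipment node becomes an average of a maximum and a minimum, as in tug-of-war (Peres et al., 2009). Logarithmic convergence is known for related updates without supplies or entropy: max-norm matrix balancing (Schulman & Sinclair, 2017) and Lipschitz learning (Amir et al., 2025). Our proof of Theorem 1 uses the backtracking idea of Peres et al. and a comparison with a one-dimensional heat equation, which is the device in Claim 2.2 of Amir et al. The additional issues here are directed lengths, entropic errors, and terminals that move. The proof of Theorem 2 repairs an infeasible flow by deleting and adding mass, in the spirit of the rounding of Altschuler et al. (2017).

## 3 Methodology

### 3.1 Entropic Flow Transport and the Half-Step Iteration

**Formulation.** Consider a directed graph with $n$ nodes, $m$ arcs, no loops or parallel arcs, and lengths $D_{ij}\ge D_{\min}>0$. Opposite arcs are allowed. The supply vector satisfies $\sum_i s_i^+=\sum_i s_i^-=1$. Node $i$ is a *source* if $s_i>0$ and a *sink* if $s_i<0$. Let $s_{\min}$ be the smallest nonzero $|s_i|$.

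A flow $P\ge0$ on the arcs is *feasible* if $\operatorname{div}P:=P\mathbf 1-P^\top\mathbf 1=s$. We assume that a feasible flow exists and that every node lies on a walk from a source to a sink. Both hold on strongly connected graphs. Let $\mathrm{OPT}$ be the minimum of $\langle D,P\rangle$ over feasible flows. With $w=D/\epsilon$, the entropic optimum $P^*$ is the feasible flow minimizing

$$\Phi(P)=\sum_{ij}P_{ij}(w_{ij}+\log P_{ij}-1).$$

A prescribed virtual flow only adds a constant to $\Phi$, so $P^*$ does not depend on $d$.

**Parameters.** Let $R$ bound all finite distances $\operatorname{dist}(i,j)$. Let $L$ be an integer such that *every walk with $L$ arcs has length at least $3R$*. Put

$$\rho=R/\epsilon,\qquad \Lambda=\log(16n^3L/s_{\min}).$$

One can always take $L=\lceil 3R/D_{\min}\rceil$, which is three times the diameter for unit lengths. On an acyclic graph one can take $L=\text{depth}+1$, for any valid $R$.

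**The Iteration.** For potentials $x\in\mathbb R^n$, set $P(x)_{ij}=\exp(x_i-x_j-w_{ij})$ on the arcs. Write $r_i$ and $c_i$ for the outflow and inflow of $i$, and $M=\sum_{ij}P_{ij}$.

> **Algorithm 1: FS($d$).** Start from $x^0=0$. For $k=0,1,\dots$:
> 1. Compute $r,c$ for $P^k=P(x^k)$.
> 2. For each $i$, let $\theta_i$ be the unique real solution of $(r_i+d)e^{\theta_i}-(c_i+d)e^{-\theta_i}=s_i$.
> 3. Set $x^{k+1}=x^k+\theta/2$.

A step costs $O(m)$ exact operations, since

$$(r_i+d)e^{\theta_i}=\tfrac{s_i}2+\sqrt{(r_i+d)(c_i+d)+s_i^2/4}.\tag{1}$$

For the scalings $u=e^x$ and $v=1/u$, the right side of (1) is the quantity $q_i+d$ in Eq. 9 of Shi et al., and $ue^\theta$ is their row update. FS($d$) differs from their algorithm by keeping $v=1/u$ and taking half of the step. Our upper bounds concern FS(0); we do not prove them for their update order. **Until Section 3.5, $d=0$.**

**Measures of Progress.** Let $F(x)=M-\langle s,x\rangle$ and $\mathrm{KL}(Q|P)=\sum(Q\log\frac QP-Q+P)$. Every feasible $Q$ satisfies $\mathrm{KL}(Q|P(x))=\Phi(Q)+F(x)$. Hence

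$$\Delta(x):=\mathrm{KL}(P^*|P(x))=\Phi(P^*)+F(x)=\min_{Q\text{ feasible}}\mathrm{KL}(Q|P(x)).\tag{2}$$

We also use the residual, the throughput, and a weighted squared residual:

$$\xi=s-\operatorname{div}P,\qquad h_i=\max(c_i+s_i^+,\ r_i+s_i^-),\qquad \mathcal E=\sum_i\xi_i^2/h_i .$$

A subscript $k$ denotes the value at $x^k$.

**Proposition 1.** *For all $k$, $\Delta_k-\Delta_{k+1}\ge\mathcal E_k/8$ and $M_k\le9n^3$.*

The proof is in Appendix A.

### 3.2 Finding the Shortest Paths

Define the *slack* of a source $b$ by

$$\gamma_b(x)=\min_{t\text{ sink}}\big[\operatorname{dist}(b,t)/\epsilon-x_b+x_t\big].$$

The slack of a sink $t$ is the minimum of the same expression over sources $b$. The bracket equals $-\sum\log P_{ij}$ along a shortest path from $b$ to $t$.

**Theorem 1.** *Let the supplies be arbitrary, let $W=6L^2$, and assume $R/\epsilon\ge7L^2\Lambda$. Then every source and every sink satisfies, for all $k$,*

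$$-L\Lambda\le\gamma(x^k)\le2^{-\lfloor k/W\rfloor}R/\epsilon+20L^2\Lambda.$$

The proof is in Appendix B.

**Corollary 1.** *Suppose there is one source or one sink, and let $0<\zeta\le R$. With $\epsilon=\zeta/(40L^2\Lambda)$ and $k\ge6L^2\lceil\log_2(2R/\zeta)\rceil$, we have $|\langle s,\epsilon x^k\rangle-\mathrm{OPT}|\le\zeta$.*

Indeed, with one sink $t$ we have $\mathrm{OPT}=\sum_bs_b\operatorname{dist}(b,t)$, so $\mathrm{OPT}-\langle s,\epsilon x\rangle=\epsilon\sum_bs_b\gamma_b(x)$. The case of one source is symmetric. Dijkstra's algorithm is of course faster for this unregularized problem. The corollary shows that the matrix iteration itself solves it with logarithmic dependence on the accuracy.

### 3.3 Global Convergence with One Source or One Sink

Small slack does not yet give flow balance. The second ingredient is an error bound in which $\epsilon$ enters only through the slack and an exponentially small term.

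**Proposition 2.** *Suppose there is one sink and $\rho\ge L\Lambda$. Let $x$ be an iterate at which all source slacks are at most $\Gamma\ge0$. Put $\eta=e^{-\rho/L}$ and $B=2\mathcal E+4m\eta$. Then*

$$\Delta\le(13L^2+2\Gamma L)B.$$

*If $B<s_{\min}/(4L)$, then $\Delta\le13L^2B$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose there is one source or one sink, $\delta\in(0,1)$, and*

$$R/\epsilon\ge C\big(L^2\Lambda+L\log(1/\delta)\big).\tag{3}$$

*Then $\|P^k-P^*\|_1\le\delta$, and hence $\|\operatorname{div}P^k-s\|_1\le2\delta$, for all*

$$k\ge C\Big(L^2\log\frac{2+R/\epsilon}{\delta}+L^3\Lambda^2\Big).$$

*On an acyclic graph with $L=\text{depth}+1$, condition (3) is unnecessary.*

Both proofs are in Appendix C.

Shi et al. propose their iteration as a flow balance layer for generative flow networks (Bengio et al., 2023). Such networks are acyclic with one source, so Theorem 2 applies to them when the terminal flows are prescribed. The iteration count is polynomial in the depth and polylogarithmic in $n$ and $1/s_{\min}$. It is doubly logarithmic in the reciprocal of the smallest arc weight $e^{-D_{ij}/\epsilon}$.

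### 3.4 Arbitrary Supplies

Define

$$T_i^+(f)=\min_{j:\,i\to j}(f_j+D_{ij}),\qquad T_i^-(f)=\max_{j:\,j\to i}(f_j-D_{ji}).$$

Let $T_i$ be $T_i^+$ at sources, $T_i^-$ at sinks, and $(T_i^++T_i^-)/2$ elsewhere. The *zero-temperature iteration* is

$$f^0=0,\qquad f^{k+1}=\tfrac12\big(f^k+T(f^k)\big).$$

Let $N(\epsilon,\delta)$ be the first $k$ at which FS(0) has $\|\operatorname{div}P^k-s\|_1\le\delta$.

**Theorem 3.** *The values $V_k=\langle s,f^k\rangle$ are nondecreasing, with a limit $V_\infty\le\mathrm{OPT}$, and $V_\infty-V_k\le2^{1-\lfloor k/W\rfloor}R$. Each instance has a $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0)$, as $\epsilon\to0$,*

$$N(\epsilon,\delta)=\begin{cases}O(\log(1/\epsilon))&\text{if }V_\infty=\mathrm{OPT},\\ \Theta(1/\epsilon)&\text{if }V_\infty<\mathrm{OPT}.\end{cases}$$

*The implied constants depend on the instance and on $\delta$.*

The proof is in Appendix D. In particular, no instance has an intermediate rate such as $\epsilon^{-1/2}$.

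### 3.5 The Cost of the Virtual Flow

**Theorem 4.** *Fix any instance and let $d>0$.*

*(a) If $ne^{-D_{\min}/(2\epsilon)}\le\min(d,\frac1{2n})$, then FS($d$) has $\|\operatorname{div}P^k-s\|_1\ge1$ for all*

$$k\le\frac{D_{\min}}{2\epsilon\log(2+1/d)}.$$

*(b) Consider OFT-Sinkhorn as printed in Algorithm 1 of Shi et al. (2025), with initialization constant $\tau>0$ and without truncation of $q$. There is $c_0=c_0(d,\tau)>0$ such that, for all sufficiently small $\epsilon$, its flow has residual at least $1$ after every step $k$ with $1\le k\le c_0\sqrt{D_{\min}/\epsilon}$.*

The proof is in Appendix E. Part (a) allows $d$ to depend on $\epsilon$. For example, $d=\epsilon^{10}$ still costs $\Omega(1/(\epsilon\log(1/\epsilon)))$ steps. Backflow removal preserves the divergence, so it affects neither bound.

## 4 Worked Instances

We report no numerical experiments. Two explicit families show the limits of Theorem 2.

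**The Directed Path.** Send one unit along a path with $\ell\ge2$ arcs of unit length, so that $L=\ell+1$ and $P^*\equiv1$. Let $a_j$ be the logarithm of the flow on the $j$-th arc. FS(0) is exactly

$$a_j'=\tfrac12a_j+\tfrac14(a_{j-1}+a_{j+1}),\qquad a_0:=-a_1,\quad a_{\ell+1}:=-a_\ell .$$

This linear map has nonnegative entries. It has the eigenvector $\sin(\pi(j-\frac12)/\ell)$, with eigenvalue $\lambda=\cos^2\frac\pi{2\ell}\ge e^{-4/\ell^2}$. Initially $a_j=-1/\epsilon$, so after $k$ steps a middle arc has $a_j\le-\lambda^k/(2\epsilon)$. Accuracy $\delta\le\frac12$ requires $a_j\ge-2\delta$, and therefore

$$k\ge\frac{\ell^2}4\log\frac1{4\epsilon\delta}.$$

Thus the dependence $L^2\log\frac1{\epsilon\delta}$ is optimal for FS(0).

**Two Groups of Terminals.** Take any numbers of sources and sinks, at least two of each. Split them into two groups, each containing a source and a sink. Join every source to every sink in both directions, with length $1$ within a group and $2$ across. Choose supplies so that the first group has net supply $S\ne0$.

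Then $f^1$ equals $\frac12$ on sources and $-\frac12$ on sinks, and it is a fixed point. So $V_\infty=1$, whereas $\mathrm{OPT}\ge1+|S|$. Theorem 3 gives $N=\Theta(1/\epsilon)$. Having one source or one sink is therefore the exact condition on the numbers of terminals that guarantees the logarithmic rate.

## 5 Conclusion and Future Work

Without virtual flow and at small $\epsilon$, the half-step iteration finds shortest paths in $O(L^2\log(R/\epsilon))$ steps. With one source or one sink, it solves the whole entropic problem with logarithmic dependence on $1/\epsilon$. A fixed virtual flow leaves the optimum unchanged but makes the iteration exponentially slower on these instances.

We do not know whether the term $L^3\Lambda^2$ is necessary. On weighted graphs with cycles, $L$ can be as large as $3R/D_{\min}$, and we claim nothing below the accuracy floor in (3). Capacities, and the published update order at $d=0$, remain open.

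## A Proof of Proposition 1

Primes denote the next iterate. By the AM–GM inequality,

$$P'_{ij}=P_{ij}e^{(\theta_i-\theta_j)/2}\le\tfrac12P_{ij}(e^{\theta_i}+e^{-\theta_j}).\tag{4}$$

**Descent.** This is the standard estimate for balancing steps. Summing (4) gives

$$F-F'\ge\tfrac12\sum_i\big[r_i(1-e^{\theta_i})+c_i(1-e^{-\theta_i})+s_i\theta_i\big].$$

The number $\theta_i$ maximizes the $i$-th bracket. Put $I_i=c_i+s_i^+$ and $O_i=r_i+s_i^-$, so that $\xi_i=I_i-O_i$. For every real $\theta$,

$$s_i\theta\ge s_i^+(1-e^{-\theta})+s_i^-(1-e^\theta).$$

The bracket is therefore at least

$$\max_\theta\big[O_i(1-e^\theta)+I_i(1-e^{-\theta})\big]=(\sqrt{I_i}-\sqrt{O_i})^2\ge\xi_i^2/(4h_i).$$

By (2), $\Delta-\Delta'=F-F'\ge\mathcal E/8$.

**Mass.** Let $H=\sum_i(\sqrt{r_i}-\sqrt{c_i})^2$. By (1) and (4),

$$M'\le\sum_i\sqrt{r_ic_i+s_i^2/4}\le M-H/2+1.$$

Decompose $P$ into simple paths of total value $\|r-c\|_1/2$ and at most $m$ simple cycles. The product of the $P_{ij}$ around a cycle is at most $1$, so each cycle has value at most $1$. Hence $M\le n\|r-c\|_1/2+n^3$.

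If $M\ge8n^3$, then $\|r-c\|_1\ge M/n$. Cauchy–Schwarz gives $H\ge\|r-c\|_1^2/(4M)\ge2$, so $M'\le M$. Otherwise $M'\le8n^3+1$. Since $M_0\le m$, the bound follows. ∎

We record two consequences, valid at every iterate.

**(F1)** Each arc has $\log P_{ij}\le\Lambda$. So a walk $p$ from $i$ to $j$ with $\ell$ arcs satisfies $x_j-x_i+w(p)\ge-\ell\Lambda$. Shortest paths have fewer than $L$ arcs. Hence $x_j\ge x_i-\rho-L\Lambda$ whenever $j$ is reachable from $i$.

**(F2)** At a source, $\theta_i\ge\log(s_i/r_i)\ge-\Lambda$. At a sink, symmetrically, $\theta_i\le\Lambda$. So one step lowers a source, or raises a sink, by at most $\Lambda/2$.

## B Proof of Theorem 1

The lower bound is (F1). Reversing all arcs and negating $s$ and $x$ preserves the iteration, so it suffices to treat a source $b$.

**Claim.** *If $\gamma_b(x^{k_0})\le2\rho$, then $\gamma_b(x^{k_0+W})\le\frac12\max(\gamma_b(x^{k_0}),0)+7L^2\Lambda$.*

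Shift time so that $k_0=0$; in the proof of the claim, $x^0$ need not be zero. Define

$$A=\min_{0\le k\le W}\ \min_{t\text{ sink}}\big[\operatorname{dist}(b,t)/\epsilon+x_t^k-x_b^0\big]\le\gamma_b(x^0)\le2\rho.$$

By (F2), applied to a minimizing sink,

$$\gamma_b(x^W)\le A+W\Lambda/2-(x_b^W-x_b^0).\tag{5}$$

If $A\le0$, then (F2) for $b$ gives $\gamma_b(x^W)\le W\Lambda$, which suffices. Assume $A>0$.

For a walk $p$ from $b$ to $i$, put $Y^k(p)=x_i^k+w(p)-x_b^0$. Let $\varphi=\pi/(3L)$, $\lambda=(1+\cos\varphi)/2$, and

$$y_\ell^k=A\big(1-2\lambda^k\cos(\varphi\ell)\big)-(L+k/2)\Lambda .$$

We show by induction on $k\le W$ that

$$Y^k(p)\ge y_\ell^k\quad\text{for every walk }p\text{ from }b\text{ with }\ell\le L\text{ arcs}.\tag{6}$$

We have $\cos(\varphi\ell)\ge\frac12$ for $0\le\ell\le L$. So $y_\ell^0\le-L\Lambda$, and (F1) gives (6) at $k=0$.

Two kinds of walks satisfy (6) at all times. If $p$ ends at a sink, then $Y^k(p)\ge A\ge y_\ell^k$. If $\ell=L$, then $w(p)\ge3\rho$, and (F1) and (F2) give

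$$Y^k(p)\ge(x_b^k-\rho-L\Lambda)+3\rho-x_b^0\ge2\rho-(L+k/2)\Lambda\ge y_L^k.$$

Now let $\ell<L$, and let $p$ end at a node $i$ with $s_i\ge0$. Let $p^+$ extend $p$ by an arc of largest flow out of $i$. Then

$$r_i\le n\exp\big(Y^k(p)-Y^k(p^+)\big).$$

*Case $\ell\ge1$.* Let $p^-$ be $p$ without its last arc. That arc enters $i$, so $c_i\ge\exp(Y^k(p^-)-Y^k(p))$. Since $s_i\ge0$, we have $\theta_i\ge\frac12\log(c_i/r_i)$. Therefore

$$\begin{aligned}Y^{k+1}(p)&\ge\tfrac12Y^k(p)+\tfrac14\big(Y^k(p^-)+Y^k(p^+)\big)-\tfrac\Lambda4\\&\ge\tfrac12y_\ell^k+\tfrac14(y_{\ell-1}^k+y_{\ell+1}^k)-\tfrac\Lambda4\ \ge\ y_\ell^{k+1}.\end{aligned}$$

*Case $\ell=0$.* Here $i=b$, and $\theta_b\ge\log(s_b/r_b)\ge Y^k(p^+)-Y^k(p)-\Lambda$. Therefore

$$Y^{k+1}(p)\ge\tfrac12(y_0^k+y_1^k)-\tfrac\Lambda2=y_0^{k+1}.$$

This proves (6). We have $\lambda=\cos^2(\varphi/2)\le e^{-\varphi^2/4}$, so $\lambda^W\le e^{-\pi^2/6}<\frac14$. Applying (6) to the empty walk gives

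$$x_b^W-x_b^0\ge A/2-(L+W/2)\Lambda.$$

By (5), $\gamma_b(x^W)\le A/2+(W+L)\Lambda$, which proves the claim.

Return to the original time, where $\gamma_b(0)\le\rho$. By induction on $j$,

$$\gamma_b(x^{jW})\le2^{-j}\rho+14(1-2^{-j})L^2\Lambda.$$

The right side is at most $2\rho$ by hypothesis, so the claim applies at each stage. Between multiples of $W$, (F2) shows that the slack grows by at most $\Lambda$ per step. This adds at most $6L^2\Lambda$. ∎

## C Proofs of Proposition 2 and Theorem 2

### C.1 The Error Bound

By (2), it suffices to construct a feasible flow $Q$ with small $\mathrm{KL}(Q|P)$. Let $t$ be the sink.

**Heavy arcs.** Call an arc *heavy* if $P_{ij}>\eta$, and *light* otherwise. Along any walk with $L$ arcs, (F1) gives

$$\sum\log P_{ij}\le\rho+L\Lambda-3\rho\le-\rho,$$

so the walk contains a light arc. Hence the heavy arcs form an acyclic graph whose paths have at most $L$ nodes.

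Define $\kappa_i^\pm\in[0,1]$ by

$$h_i=s_i^-+\sum_{ij\text{ heavy}}P_{ij}+h_i\kappa_i^+=s_i^++\sum_{ji\text{ heavy}}P_{ji}+h_i\kappa_i^-.$$

Then $h_i\kappa_i^+$ is $\xi_i^+$ plus the light outflow of $i$, and $h_i\kappa_i^-$ is $\xi_i^-$ plus its light inflow. Each of these light flows is at most $h_i$, so

$$\sum_ih_i\big((\kappa_i^+)^2+(\kappa_i^-)^2\big)\le2\mathcal E+4m\eta=B.\tag{7}$$

**A measure on paths.** At each node $i$, start mass $s_i^+$ *regularly* and mass $h_i\kappa_i^-$ *irregularly*. Mass at $i$ follows the heavy arc $ij$ with probability $P_{ij}/h_i$. It stops regularly with probability $s_i^-/h_i$ and irregularly with probability $\kappa_i^+$. Let $\nu$ be the resulting measure on paths with labelled ends.

By induction in topological order, the paths through node $i$ have mass $h_i$, and those through a heavy arc $ij$ have mass $P_{ij}$. The weight of a path is

$$(\text{start mass})\cdot(\text{stop mass})\cdot\prod_{\text{arcs}}P_{ij}\Big/\prod_{\text{nodes}}h_i,$$

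where the stop mass is $s_i^-$ or $h_i\kappa_i^+$. This expression is symmetric under reversal. So, given a visit to $i$, the past and the future are independent. The past is the analogous backward chain, with $\kappa^-$ in place of $\kappa^+$.

Given a visit to $i$, let $\alpha_i$ be the probability of an irregular stop and $\beta_i$ that of an irregular start. We have $\alpha_i=\mathbb E_i\sum_j\kappa_j^+$, where $j$ runs over the at most $L$ nodes visited from $i$ onward. Cauchy–Schwarz gives $\alpha_i^2\le L\,\mathbb E_i\sum_j(\kappa_j^+)^2$, and likewise for $\beta_i$.

Sum these inequalities against $s_i^+$ and against $h_i$. A path has one start, and it has at most $L$ nodes at or before any given node. With (7), we obtain

$$\sum_{b\text{ source}}s_b\alpha_b^2\le LB,\qquad\sum_ih_i(\alpha_i^2+\beta_i^2)\le L^2B.\tag{8}$$

**Deleting paths.** Call a path *good* if both ends are regular. Good paths run from a source to $t$. Their flow $g$ equals $P_{ij}(1-\beta_i)(1-\alpha_j)$ on heavy arcs and $0$ on light arcs. By (8),

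$$\sum_{ij}\frac{(P_{ij}-g_{ij})^2}{P_{ij}}\le\sum_{ij\text{ heavy}}P_{ij}(\beta_i+\alpha_j)^2+m\eta\le2L^2B+m\eta.$$

**Rescaling paths.** The good paths from $b$ have mass $s_b(1-\alpha_b)$. If $\alpha_b\le\frac12$, add a copy of them multiplied by $\mu_b=\alpha_b/(1-\alpha_b)\le2\alpha_b$. Set $\mu_b=0$ for the other sources, and call the added flow $g'$. Writing $b(p)$ for the start of $p$, Cauchy–Schwarz gives

$$(g'_{ij})^2\le P_{ij}\int_{p\text{ good},\ ij\in p}\mu_{b(p)}^2\,d\nu .$$

Hence $\sum(g'_{ij})^2/P_{ij}\le4L\sum_bs_b\alpha_b^2\le4L^2B$. Since $y\log y-y+1\le(y-1)^2$,

$$\mathrm{KL}(g+g'|P)\le\sum_{ij}\frac{(g_{ij}+g'_{ij}-P_{ij})^2}{P_{ij}}\le12L^2B+2m\eta\le13L^2B.$$

**Adding shortest paths.** For each source with $\alpha_b>\frac12$, send the missing mass $s_b\alpha_b$ along a shortest path to $t$. Call this flow $g''$, and put $Q=g+g'+g''$.

Each source now sends exactly $s_b$ to $t$, so $Q$ is feasible. It is a sum of simple paths of total mass $1$, so $Q_{ij}\le1$. By convexity and (8),

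$$\mathrm{KL}(Q|P)-\mathrm{KL}(g+g'|P)\le\sum_{g''_{ij}>0}g''_{ij}\log\frac{Q_{ij}}{P_{ij}}\le\sum_{\alpha_b>1/2}s_b\alpha_b\gamma_b\le2\Gamma LB.$$

This proves the first bound. If $B<s_{\min}/(4L)$, then (8) excludes $\alpha_b>\frac12$. In that case $g''=0$, which proves the second. ∎

### C.2 Convergence

By reversal, assume there is one sink. If $\Delta_k\le AB_k$ for a number $A\ge1$, then Proposition 1 gives

$$\Delta_{k+1}-4Am\eta\le\Big(1-\frac1{16A}\Big)(\Delta_k-4Am\eta).\tag{9}$$

Set

$$A_1=55L^3\Lambda,\qquad A_2=13L^2,\qquad\sigma_1=\frac{s_{\min}}{200L},\qquad\sigma_2=\frac{\delta^2}{200n^3}.$$

Each of $m,n,L,\Lambda,1/s_{\min}$ is at most $e^\Lambda$. So for large enough $C$, condition (3) implies both $\rho\ge7L^2\Lambda$ and $4A_1m\eta\le\min(\sigma_1,\sigma_2)$.

*Stage 1.* Let $k_1=W\lceil\log_2\rho\rceil$. By Theorem 1, all slacks are at most $21L^2\Lambda$ for $k\ge k_1$. Proposition 2 then gives $\Delta_k\le A_1B_k$. Since $\mathcal E\le\sum_ih_i\le2M+2$, we also get $\Delta_{k_1}\le e^{O(\Lambda)}$.

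*Stage 2.* By (9) with $A=A_1$, after $O(L^3\Lambda^2)$ further steps we have $\Delta_k\le2\sigma_1$. This persists because $\Delta_k$ is nonincreasing.

*Stage 3.* Proposition 1 gives $\mathcal E_k\le8\Delta_k$, so now $B_k\le33\sigma_1<s_{\min}/(4L)$. Hence (9) holds with $A=A_2$. After $O(L^2(\Lambda+\log(1/\delta)))$ further steps, $\Delta_k\le2\sigma_2$.

Finally, $\Delta\ge\sum(\sqrt{P^*_{ij}}-\sqrt{P_{ij}})^2$, so Cauchy–Schwarz gives

$$\|P-P^*\|_1\le2\sqrt{M\Delta}+\Delta\le\delta.$$

On an acyclic graph with $L=\text{depth}+1$, no walk has $L$ arcs. We may therefore increase $R$ until (3) holds, without changing $L$, $\Lambda$ or the iterates. This adds $O(L^2(\Lambda+\log(1/\delta)))$ to the bound, which is absorbed by enlarging $C$. ∎

## D Proof of Theorem 3

**Tracking.** At a source, (1) gives $r_ie^{\theta_i}\in[s_{\min},1+M]$, so $|\theta_i+\log r_i|\le\Lambda$. Symmetrically, $|\theta_i-\log c_i|\le\Lambda$ at a sink. Elsewhere $\theta_i=\frac12\log(c_i/r_i)$.

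Replacing the sum $r_i$ or $c_i$ by its largest term changes its logarithm by at most $\log n$. Thus

$$\|\epsilon(x+\theta)-T(\epsilon x)\|_\infty\le2\epsilon\Lambda .$$

The map $T$ is nonexpansive in the sup norm, so

$$\|\epsilon x^k-f^k\|_\infty\le k\epsilon\Lambda.\tag{10}$$

**The zero-temperature sequence.** Let $\epsilon\to0$ at fixed $k$ in (F1), (F2) and Theorem 1, using (10). This gives three facts:

- $f_i^k-f_j^k\le D_{ij}$ on every arc.
- Source potentials are nondecreasing in $k$, and sink potentials are nonincreasing.
- Each source $b$ has a sink $t$ with $\operatorname{dist}(b,t)-f_b^k+f_t^k\le2^{-\lfloor k/W\rfloor}R$, and symmetrically for sinks.

So $V_k$ is nondecreasing, and $V_k\le\mathrm{OPT}$ by weak duality. For $k'\ge k$ and such a pair $b,t$,

$$f_b^{k'}\le f_t^{k'}+\operatorname{dist}(b,t)\le f_t^k+\operatorname{dist}(b,t)\le f_b^k+2^{-\lfloor k/W\rfloor}R.$$

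With the symmetric bound for sinks, this gives $V_\infty-V_k\le2^{1-\lfloor k/W\rfloor}R$. Every node is reachable from a source and reaches a sink, so we also have $\|f^k\|_\infty\le R$.

**Upper bounds.** An optimal unregularized flow is acyclic, so its entries are at most $1$. Hence $\Phi(P^*)\le\mathrm{OPT}/\epsilon$. For small $\epsilon$ and $k_1=W\lceil\log_2\rho\rceil$, equations (2) and (10) give

$$\Delta_{k_1}\le(\mathrm{OPT}-V_\infty)/\epsilon+2+9n^3+2k_1\Lambda .$$

While $\|\xi\|_1>\delta$, Cauchy–Schwarz gives $\mathcal E\ge\delta^2/\sum_ih_i\ge\delta^2/(20n^3)$. By Proposition 1,

$$N(\epsilon,\delta)\le k_1+1+160n^3\Delta_{k_1}/\delta^2 .$$

This proves both upper bounds.

**Lower bound.** Let $f^*$ be an optimal dual solution of the unregularized problem. Suppose $s'=\operatorname{div}P^k$ satisfies $\|s'-s\|_1\le\delta\le1$. Using $y\log y\ge-1$ and $D_{ij}\ge f_i^*-f_j^*$,

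$$\langle s',\epsilon x^k\rangle=\sum_{ij}P^k_{ij}(D_{ij}+\epsilon\log P^k_{ij})\ge\mathrm{OPT}-\delta\|f^*\|_\infty-\epsilon m .$$

By (10), the left side is at most $V_\infty+\delta R+3k\epsilon\Lambda$. Therefore

$$3k\epsilon\Lambda\ge\mathrm{OPT}-V_\infty-\delta(R+\|f^*\|_\infty)-\epsilon m.$$

If $V_\infty<\mathrm{OPT}$, this gives $k=\Omega(1/\epsilon)$ for every fixed $\delta$ below a positive threshold $\delta_0$. ∎

## E Proof of Theorem 4

In both parts we show that the total arc flow $M$ stays at most $\frac12$. The residual is then at least $\|s\|_1-2M\ge1$.

**(a)** While all arc flows are at most $e^{-D_{\min}/(2\epsilon)}$, we have $r_i,c_i\le d$ and $M\le\frac12$. By (1), both $(r_i+d)e^{\theta_i}$ and $(c_i+d)e^{-\theta_i}$ are then at most $1+2d$. Hence $|\theta_i|\le\log(2+1/d)$. So each $\log P_{ij}$ increases by at most $\log(2+1/d)$ per step. It starts at or below $-D_{\min}/\epsilon$, and the claim follows by induction.

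**(b)** Write $z=q+d$. Off the diagonal, the kernel $K$ equals $e^{-D_{ij}/\epsilon}$ on arcs and $0$ elsewhere. With entrywise operations, one step of the published algorithm is

$$u'=\frac z{Kv},\qquad v'=\frac{z-s}{K^\top u'},\qquad K'_{ii}=\frac d{u_i'v_i'},\qquad z'=\frac s2+\sqrt{(K'v')(K'^\top u')+\frac{s^2}4}.$$

It starts from $v=\mathbf 1$, $K_{ii}=1$ and $z=d+\max(\tau,\tau+s)$. Its arc flows are $u_iK_{ij}v_j$. Below, $C$ denotes constants depending only on $d$ and $\tau$, and $\epsilon$ is sufficiently small. After step $k$, put

$$Z_k=\max_i\max(|\log u_i|,|\log v_i|),\qquad\omega_k=\max_i|\log(u_iv_i)|.$$

Initially $z$ and $z-s$ lie in $[d,1+\tau+d]$, and the off-diagonal entries of $K$ tend to zero with $\epsilon$. Hence $Z_1,\omega_1\le C$.

Suppose $k\ge1$ and

$$Z_k+\omega_k\le D_{\min}/(10\epsilon).\tag{11}$$

Then all arc flows are at most $e^{-0.8D_{\min}/\epsilon}$, so $r_i,c_i\le d$ and $M\le\frac12$. The update of $z$ gives

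$$z_i(z_i-s_i)=\frac{(r_i+d)(c_i+d)}{u_iv_i}\in\frac{[d^2,4d^2]}{u_iv_i}.$$

The two factors on the left are positive and differ by at most $1$. Therefore $|\log z_i|\le\omega_k+C$. Since $u_i'/u_i=z_i/(r_i+d)$,

$$|\log(u_i'/u_i)|\le\omega_k+C.\tag{12}$$

Next, $v_i(K^\top u')_i=d\,u_i'/u_i+\tilde c_i$, where $\tilde c_i$ is the off-diagonal contribution. By (11) and (12),

$$\tilde c_i\le ne^{C-0.8D_{\min}/\epsilon}\le d\,u_i'/u_i .$$

It follows that

$$u_i'v_i'=\frac{c_i+d}{d\,u_i'/u_i+\tilde c_i}\in\Big[\tfrac12,2\Big]\cdot\frac{u_i}{u_i'},$$

and so $\omega_{k+1}\le\omega_k+C$.

As long as (11) has held at all earlier steps, we thus have $\omega_k\le Ck$. Summing (12) gives $|\log u_i|\le Ck^2$, and then $Z_k\le Ck^2$. By induction, (11) holds for all $k\le c_0\sqrt{D_{\min}/\epsilon}$, for a suitable $c_0(d,\tau)>0$. ∎
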